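\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\ins}{\mathrm{ins}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\Ex}{\mathbb{E}}

\title{Faster-than-Cubic Decay of the List-Decoding Capacity\\
for Mixed Insertions and Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $q$-ary codes that are list-decodable from a $\gamma$ fraction of insertions and a $\delta$ fraction of deletions, at distance $\eps$ from the boundary where the capacity becomes zero. The outer bound of Haeupler and Shahrasbi is $\Omega(\eps^2)$ there. We prove that, near any fixed boundary point with $\gamma,\delta>0$, the binary capacity is $O(\eps^5)$. For every larger alphabet it is $O(\eps^{15/4})$ near such a point, or $O(\eps^{10/3})$ if the point is a vertex of the boundary. We also determine the directions in which their bound has the right order. Along every line segment that approaches the boundary, it is too large by a power of $1/\eps$, with the single exception of the insertion-only axis. We do not claim that our exponents are optimal.
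\end{abstract}

\section{Introduction}

Insertions and deletions play different roles in list-decoding, so the best rate of a list-decodable code depends on two error parameters. Over a fixed alphabet, the pairs of parameters that allow a positive rate are known exactly. This paper asks how quickly the rate must fall as the parameters approach the edge of that region.

A code $\mathcal C\subseteq[q]^n$ is \emph{$(\gamma,\delta,L)$-list-decodable} if no string can be obtained from more than $L$ codewords by at most $\gamma n$ insertions and at most $\delta n$ deletions. Its rate is $\frac1n\log_q|\mathcal C|$. The \emph{capacity} $C_q(\gamma,\delta)$ is the supremum of the asymptotic rates of such codes with $L$ polynomial in $n$.

Guruswami, Haeupler and Shahrasbi~\cite{GHS} showed that the capacity reaches zero on the polygonal path with vertices
\[
V_k=\Big(\frac{k(k-1)}q,\ 1-\frac kq\Big),\qquad k=1,\dots,q.
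\]
We call this path the \emph{boundary}, and we call the segment $V_zV_{z+1}$ \emph{edge $z$}. Put
\[
\eps_z=2z-\frac{z(z+1)}q-\gamma-2z\delta,\qquad \eps=\max_{1\le z<q}\eps_z .
\]
Edge $z$ lies on the line $\eps_z=0$. The capacity is positive exactly on $F_q=\{\gamma,\delta\ge0:\eps>0\}$. In this region the \emph{gap} $\eps$ is the amount by which $\gamma$ must grow to reach the boundary. For binary codes, $\eps=1-\gamma-2\delta$.

Haeupler and Shahrasbi~\cite{HS} proved an outer bound $C_q\le U_q$ on all of $F_q$. Their function $U_q$ vanishes on the boundary and is $\Omega(\eps^2)$ inside it. They expected it to be closer to the capacity than their inner bound.

\subsection{Our Results}

Our main result, Theorem~\ref{thm:main}, concerns any fixed boundary point $V$ with both coordinates positive. In a neighborhood of $V$ we obtain the following bounds, with constants depending on $q$ and $V$.

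\begin{center}
\begin{tabular}{lcc}
Position of $V$ & Outer bound of \cite{HS} & New outer bound\\ \hline
Inside edge $1$ (always the case for $q=2$) & $\Omega(\eps^2)$ & $O(\eps^5)$\\
Inside any other edge & $\Omega(\eps^2)$ & $O(\eps^{15/4})$\\
A vertex $V_k$ with $1<k<q$ & $\Omega(\eps^2)$ & $O(\eps^{10/3})$
\end{tabular}
\end{center}

For binary codes we also track the dependence on the point. Theorem~\ref{thm:binary} gives an absolute constant $K$ such that
\[
C_2(\gamma,\delta)\le K\,\frac{\eps^5}{\gamma^3\delta}\qquad\text{whenever }\min(\gamma,\delta)\ge K\eps>0 .
\]
So at the insertion-only endpoint $(1,0)$ the order of the capacity depends on the direction of approach. It is $\Theta(\eps^2)$ along the axis $\delta=0$ by~\cite{CDR}, and it is $O(\eps^4)$ along the line $\delta=K\eps$.

Finally, we settle along which lines $U_q$ has the right order. Take any segment in $F_q$ that ends on the boundary and does not lie on the axis $\delta=0$. Theorem~\ref{thm:lines} shows that $C_q\le U_q^{1+\kappa}$ near its end, where $\kappa>0$ depends on $q$ and the segment. On that axis, $C_q=U_q$ (Section~\ref{sec:inner}). All our outer bounds hold even for lists of size $2^{o(n)}$.

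The proof combines two attacks. In the first, the adversary tries to turn part of the codeword into a periodic word. We show that a codeword resisting all periods must be close to a string with very long runs, of length $s\approx\eps^{-3}$ in the binary case. The second attack applies to such codewords and limits the rate to $O(\eps^2/s)$.

\subsection{Related Work}

\subsubsection{Error Resilience}
The codes of~\cite{GHS} have rate $\exp(-O(\eps^{-10}\log^2\frac1\eps))$ at gap $\eps$. They are built from the periodic words of Bukh and Ma~\cite{BM}. We borrow from~\cite{GHS} the notion of advantage and the attacks that define the boundary. For us, periodic words serve as received words. Common subsequences of periodic and random words were studied by Bukh and Cox~\cite{BC}. Examining a codeword at many scales is also central to the bound of Guruswami, He and Li~\cite{GHL} for unique decoding.

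\subsubsection{The Insertion-Only and Deletion-Only Cases}
Haeupler, Shahrasbi and Sudan~\cite{HSS} gave outer bounds on both axes. We use their method of averaging over a random received word. Con, Doron and Ribeiro~\cite{CDR} proved that the binary insertion-only bound is exact, using codewords drawn from a Markov chain. They also improved the binary deletion-only bound for $\delta\le0.35$. The geometric run lengths in Section~\ref{sec:second} are modeled on their chain, with the randomness moved from the codeword to the received word.

\subsubsection{General Case}
The bound $U_q$ of~\cite{HS} first spends the deletions on shrinking the alphabet and then applies the insertion-only bound. It is the best published outer bound that we know of for mixed errors near the boundary. Inner bounds from uniformly random codes appear in~\cite{HS} and in work of Liu, Tjuawinata and Xing~\cite{LTX}; see~\cite{CDR} for a correction to the latter. Our attacks gain by choosing the insertions and deletions together.

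\section{Outer Bounds}

Throughout, $n\to\infty$ with all other parameters fixed. Implied constants may depend on $q$, on the parameters $\lambda$ and $\eta$ below, and on the chosen boundary point or segment. They never depend on $\eps$, $\beta$, $s$ or $n$. We ignore the rounding of lengths that are proportional to $n$. For $S\subseteq[q]$, a \emph{round} of $S$ is the string that lists its letters in increasing order.

\subsection{Outer Bounds from Edits of a Substring}

An \emph{edit} of $w$ into $y$ is a common subsequence, together with its positions in both strings. If it has length $M$, it uses $\del=|w|-M$ deletions and $\ins=|y|-M$ insertions. Its \emph{advantage} for edge $z$ is
\[
\adv_z=\Big(2z-\frac{z(z+1)}q\Big)|w|-\ins-2z\,\del .
\]
This is additive when an edit is cut into consecutive parts. We will compute it through
\begin{equation}\label{eq:gain}
\gain_{k,\lambda}=(kM-|y|)+k\lambda\Big(M-\frac kq|w|\Big),\qquad
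\adv_z=\gain_{z+1,\frac z{z+1}}=\gain_{z,\frac{z+1}z}.
\end{equation}

Let $x\in[q]^n$. An edit of a substring $w$ of $x$ is \emph{winning} if $|w|\le n/2$, $\ins\le\gamma n$, $\del\le\delta n$, and $\adv_z\ge\eps_zn$ for all $z$.

A \emph{strategy} is a probability distribution on strings $y$ that does not depend on $x$. It \emph{finds an edit} of a given kind \emph{at cost $H$} if, with probability at least $e^{-H-o(n)}$, some substring of $x$ has such an edit into $y$. Mixing polynomially many strategies uniformly does not increase any cost. We may therefore choose among polynomially many strategies after seeing $x$. In particular, an edit into a member of a fixed set of polynomial size has cost $0$.

\begin{lemma}\label{lem:reduce}
If a strategy finds a winning edit at cost $hn$ for every $x\in[q]^n$, then every $(\gamma,\delta,L)$-list-decodable code has size at most $Le^{hn+o(n)}$. Hence $C_q(\gamma,\delta)\le h/\ln q$.
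\end{lemma}

\begin{proof}
We recall the attack of~\cite{GHS} at $V_k$. Given a string of length $\ell$, let $S$ consist of its $k$ most frequent letters. Keep $\lceil k\ell/q\rceil$ occurrences of these letters and expand each one to a round of $S$. Up to $O(1)$ operations, this uses the error fractions $V_k$. Splitting the string in two gives any point of an edge. The output always lies in a fixed set of polynomial size.

Now take a winning edit of $w$ into $y$. The error fractions left for the rest of $x$ are
\[
(\gamma',\delta')=\frac{(\gamma n-\ins,\ \delta n-\del)}{n-|w|}.
\]
They are nonnegative, and $\eps_z(\gamma',\delta')=(\eps_zn-\adv_z)/(n-|w|)\le0$ for all $z$. So $(\gamma',\delta')$ is coordinatewise at least some boundary point. Apply the attack for that point on both sides of $w$. This turns $x$ into $y'yy''$ and exceeds the two budgets by $O(1)$ operations, which we then undo.

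The result lies in a set of polynomial size that depends only on $y$. Sample $y$ from the strategy and then a uniform member of this set. Each codeword can be turned into the sampled word with probability at least $e^{-hn-o(n)}$. The expected number of such codewords is at most $L$.
\end{proof}

Most of the winning conditions are automatic for short substrings.

\begin{lemma}\label{lem:local}
For every boundary point $V$ there is $\mu>0$ with the following property. Let $(\gamma,\delta)\in F_q$ be within distance $\mu$ of $V$. An edit of a substring of length at most $\mu n$ is winning if $\adv_z\ge\eps n$ for each edge $z$ through $V$, provided that also $\ins\le\gamma n$ when $V=V_1$, and $\del\le\delta n$ when $V=V_q$.
\end{lemma}

\begin{proof}
A nonnegative advantage implies $\ins+\del=O(\mu n)$. For small $\mu$, this respects each budget that is positive at $V$. It also gives $\adv_z\ge-O(\mu n)$ for all $z$. Since $\eps_z(V_k)=-(k-z)(k-z-1)/q$, every edge that misses $V$ has $\eps_z(V)<0$. Its condition therefore holds for small $\mu$.
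\end{proof}

\subsection{Periodic Received Words Force Long Runs}

We will match each run of the codeword to a whole number of periods of the received word. Rounding up wastes part of a period, and rounding down requires deletions, which we price at $\lambda$ each. For a run that is $t$ periods long, the loss in periods is
\[
f(t)=\min_{j\in\{1,2,\dots\}}\big[(j-t)^++\lambda(t-j)^+\big].
\]
Let $\psi(L)$ be the average of $f$ over $[L/2,L]$. The following calculation is carried out in Appendix~\ref{app}.

\begin{lemma}\label{lem:round}
For every $\lambda\ge\frac12$ there are $A>B>0$ such that
\[
\tfrac43\big(\tfrac12-\psi(L)\big)\ge\min(L,A)-B\qquad\text{for all }L>0 .
\]
They can be chosen so that the number
\[
a(\lambda)=1+\frac{\ln(A/B)}{\ln(1+\lambda/2)}>1
\]
satisfies $a(0.501)\ge3$, $a(1)\ge\frac74$ and $a(\frac32)\ge\frac43$.
\end{lemma}

Let $|S|\ge2$, let $c\in S$, and let $p\in[1,n]$ be real. Put $p_j=\lfloor jp\rfloor-\lfloor(j-1)p\rfloor$. Form an infinite string by writing, for $j=1,2,\dots$, a \emph{phase} of $p_j$ copies of $c$ and then a phase of $p_j$ rounds of $S\setminus\{c\}$. A \emph{periodic word} is a substring of the first $n^2$ letters of such a string. These letters change only when $p$ crosses a rational with denominator at most $n^2$. Hence there are only polynomially many periodic words.

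Write $w_S$ for the subsequence of $w$ formed by all its letters in $S$. Call $w$ \emph{$(s,\eta)$-flat} if changing at most $\eta|w|$ letters makes it constant on each block of its partition into consecutive blocks of length $s$. The last block may be shorter. By averaging, such a string has an $(s,2\eta)$-flat substring of any given length that is a multiple of $s$ and at most $|w|$.

\begin{lemma}\label{lem:flat}
Fix $2\le k\le q$, $\lambda\ge\frac12$ and $\eta>0$. There is $c_1>0$ such that the following holds for every $\beta>0$ and all sufficiently large $m\le n$. Let $w\in[q]^m$. Suppose that, for every $k$-set $S$, every edit of $w_S$ into a periodic word $y$ satisfies
\begin{equation}\label{eq:resist}
M-|y|/k-\lambda\,\del\le\beta m .
\end{equation}
Then $w$ is $(s,\eta)$-flat for every positive integer $s\le c_1\beta^{-a(\lambda)}$.
\end{lemma}

\begin{proof}
Fix $S$ and $c\in S$. Divide the letters of $S$ into two \emph{kinds}: $c$, and all the others. In this proof a run is a maximal substring of one kind. Define
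\[
N(\ell)=\min\Big\{D+\frac\ell2R:\ \text{deleting some $D$ letters of $w_S$ leaves $R$ runs}\Big\}.
\]
We claim that $N(\ell)=O(\beta m\,\ell^{1/a(\lambda)})$ for each fixed $\ell\ge1$ and large $m$.

\paragraph{An edit from a subsequence.}
Take a subsequence attaining $N(\ell)=D+\ell R/2$, with run lengths $L_1,\dots,L_R$. Fix $p$, and let $j_i$ attain the minimum in $f(L_i/p)$. Going from left to right, give run $i$ the next $j_i$ phases of its own kind, together with the $j_i-1$ phases between them. The kinds alternate, so the phases used form a periodic word $y$.

We can match $\min(L_i,j_ip)+O(1)$ letters of run $i$. Its share of $y$ has length $kp(j_i-1)+O(1)$, plus $p$ or $(k-1)p$ according to its kind. Thus $|y|/k=\sum_ip(j_i-\frac12)+O(R+p)$. Using the identity
\[
(1+\lambda)\min(L,jp)-\lambda L-jp=-(jp-L)^+-\lambda(L-jp)^+,
\]
we get from \eqref{eq:resist} that
\begin{equation}\label{eq:period}
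\beta m\ge\sum_ip\big(\tfrac12-f(L_i/p)\big)-\lambda D-O(R+p).
\end{equation}
The same construction can be applied to $w_S$ itself with $p=1$ and $j_i=L_i$. It then has no rounding errors, and it shows that $w_S$ has at most $2\beta m+1$ runs. So $N(\ell)=O(\beta m\ell)$.

\paragraph{A random period.}
Let $\ell\ge\ell_0=\max(1,B)$ and $\sigma=(1+\lambda/2)\ell/B$. Take $p=\sigma/\theta$, where $\theta$ has density $\frac83\theta$ on $[\frac12,1]$. By Lemma~\ref{lem:round},
\[
\Ex\Big[p\big(\tfrac12-f(L/p)\big)\Big]=\tfrac43\sigma\big(\tfrac12-\psi(L/\sigma)\big)\ge\min(L,A\sigma)-B\sigma .
\]
Averaging \eqref{eq:period} therefore gives
\begin{equation}\label{eq:average}
\sum_i\min(L_i,A\sigma)\le(2+\lambda)\frac{\ell R}2+\lambda D+\beta m+O(R+\ell).
\end{equation}

\paragraph{Passing to a larger scale.}
Choose one kind, and delete from the subsequence all runs of that kind that are shorter than $A\sigma$. Each such run lowers the number of runs by two, unless it is the first or the last. Hence
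\[
N(A\sigma)\le D+\frac{A\sigma R}2-\sum_{i\text{ of that kind}}(A\sigma-L_i)^++O(\ell).
\]
Add these inequalities for the two kinds and apply \eqref{eq:average}:
\[
2N(A\sigma)\le2D+\sum_i\min(L_i,A\sigma)+O(\ell)\le(2+\lambda)N(\ell)+\beta m+O(R+\ell).
\]
Here $R\le2N(\ell)/\ell$, and $A\sigma=b\ell$ with $b=(1+\lambda/2)^{a(\lambda)}$. For large $m$ we obtain
\[
N(b\ell)\le\Big(1+\frac\lambda2+O(1/\ell)\Big)N(\ell)+\beta m .
\]
Iterate from $\ell_0$. The product of the factors $1+O(b^{-j})$ converges, so $N(b^j\ell_0)=O(\beta m(1+\lambda/2)^j)$. The claim follows because $N$ is nondecreasing.

\paragraph{Flatness.}
For every pair $(S,c)$, take a subsequence attaining $N(s)$. Discard from $w$ the letters of $w_S$ that it deletes. Also discard every block of length $s$ in which it retains letters of both kinds. Each such block contains the end of a run, so the pair $(S,c)$ discards at most $D+sR\le2N(s)$ letters.

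Any two distinct letters have different kinds for some $(S,c)$. Hence the remaining letters in each block are equal. We have discarded $O(\beta ms^{1/a(\lambda)})$ letters in total, which is at most $\eta m$ if $c_1$ is small.
\end{proof}

\subsection{An Attack on Strings with Long Runs}\label{sec:second}

On a flat string, the adversary could gain $\beta m$ by guessing the letters of $O(\beta m/s)$ blocks, at cost $O(\beta m/s)$. The next lemma saves a further factor of $\beta$. The adversary switches between subalphabets at random places, on average once in $\Theta(s/\beta)$ letters, and gains $\Omega(s)$ per switch in expectation. The cost turns out to be only $O(\beta)$ per switch.

\begin{lemma}\label{lem:marks}
Fix $1\le k<q$. Let $\beta>0$ be smaller than a suitable constant, and let $w$ be a substring of $x$ of length $m$ proportional to $n$. Suppose that either
\begin{enumerate}
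\item[(a)] $s$ is a multiple of $16$ and $w$ is $(s,\frac1{64})$-flat, or
\item[(b)] $s=1$ and $w$ is arbitrary.
\end{enumerate}
Then a strategy finds, at cost $O(\beta^2m/s)$, an edit of a substring of $w$ with $\gain_{k,\lambda}\ge\beta m$ for all $\lambda\ge\frac12$. If $k=1$, the edit uses $O(\beta m)$ insertions in case (a) and none in case (b).
\end{lemma}

\begin{proof}
Put $\rho=k/q$, $T=s\lfloor c_2/\beta\rfloor$ and $t=1/T$, where $c_2>0$ is a small constant chosen below. Since $\beta$ is small, we may assume $T\ge2qs$. Partition $w$ into \emph{short blocks} of length $s$ and into \emph{long blocks} of length $T$. A long block is \emph{rich} if every letter occurs in it at least $T/(2q)$ times, and \emph{poor} otherwise.

\paragraph{Many poor blocks.}
Suppose that at least $\frac18$ of the long blocks are poor. Then, for any constant $c_3$ and small enough $\beta$, some $\lceil c_3\beta m/T\rceil$ consecutive long blocks include at least a $\frac1{16}$ fraction of poor ones. The $k$ most frequent letters fill at least $\rho T$ positions of any long block. In a poor block they fill at least
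\[
\frac k{q-1}\Big(1-\frac1{2q}\Big)T\ge\Big(1+\frac1{2q}\Big)\rho T
\]
positions. In each chosen block, keep the guaranteed number of these letters, rounded up, and expand each to a round. Then $kM=|y|$, and the gain is at least $\beta m$ if $c_3$ is large. There are $O(1)$ possible outputs per block, so guessing them costs $O(\beta m/T)=O(\beta^2m/s)$. For $k=1$ there are no insertions.

From now on, fewer than $\frac18$ of the long blocks are poor.

\paragraph{A random edit.}
Mark each position of $w$ independently with probability $t$. Let $u_1<\dots<u_J$ be the marks, and put $u_0=v_0=0$. Independently for each mark, choose $S_i$ uniformly among the $k$-sets that contain $w_{u_i}$. Write $\#_S(v,u]$ for the number of positions in $(v,u]$ whose letter is in $S$.

For $1\le i<J$, we switch from $S_i$ to $S_{i+1}$ at a position $v_i\in[u_{i-1},u_i]$. In case (b) we take $v_i=u_i$. In case (a) we take the largest maximizer of
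\[
G_i=\#_{S_{i+1}}(v_i,u_i]-3\,\#_{S_i}(v_i,u_i]
\qquad\text{subject to}\qquad \#_{S_i}(v_i,u_i]\le s .
\]
In both cases $G_i\ge0$. Put $L_i=\#_{S_i}(v_{i-1},u_i]$. Each position is counted at most twice, so $\sum_iL_i\le2m$.

For $j\le J$, let $y_j$ consist of $L_i$ rounds of $S_i$ for $i=1,\dots,j$. Define
\[
Z_j=\sum_{i\le j}L_i-\rho u_j,\qquad I_j=\sum_{i<j}\#_{S_i}(v_i,u_i],\qquad W_j=Z_j-3I_j .
\]
We edit the first $u_j$ letters of $w$ into $y_j$ by keeping the letters of $S_i$ in $(v_{i-1},v_i]$ for $i<j$, and those of $S_j$ in $(v_{j-1},u_j]$. Then $M=\sum_{i\le j}L_i-I_j$ and $|y_j|=k\sum_{i\le j}L_i$. So for $\lambda\ge\frac12$,
\begin{equation}\label{eq:W}
\gain_{k,\lambda}=k\lambda Z_j-k(1+\lambda)I_j\ge k\lambda W_j .
\end{equation}
Splitting each $L_i$ at $u_{i-1}$ also gives
\begin{equation}\label{eq:split}
W_J=\Big(\sum_{i\le J}\#_{S_i}(u_{i-1},u_i]-\rho u_J\Big)+\sum_{i<J}G_i .
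\end{equation}
We show that $\Ex W_J=\Omega(sm/T)$.

\paragraph{The first term of \eqref{eq:split}.}
Let $Q_{uv}=\mathbf 1[w_u=w_v]-1/q$. The first mark at or after $v$ is $u$ with probability $t(1-t)^{u-v}$. Its set then contains $w_v$ with probability $\rho+\frac{q-k}{q-1}Q_{uv}$.

The matrices $Q$ and $((1-t)^{|u-v|})_{u,v}$ are positive semidefinite. The first is a Gram matrix of centered indicator vectors, and the second is the covariance matrix of a stationary $\pm1$ Markov chain. Their inner product is therefore nonnegative, which gives
\[
\sum_{v\le u}(1-t)^{u-v}Q_{uv}\ge\frac12\sum_uQ_{uu}=\frac{q-1}{2q}\,m .
\]
Also $\sum_{v\le u}t(1-t)^{u-v}\ge m-T$ and $u_J\le m$. So the first term has expectation at least $\frac{q-k}{2q}tm-T=\Omega(m/T)$. This suffices in case (b).

\paragraph{The second term in case (a).}
Call a short block \emph{useful} if all but at most $s/16$ of its letters equal one letter $c$, and the two long blocks after the one containing it are rich. Flatness excludes at most $\frac14$ of the short blocks, and poor blocks exclude at most $\frac28$ of them, apart from $O(T/s)$ blocks at the end. Hence there are at least $m/(3s)$ useful blocks.

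Associate a useful block with the first $s/16$ positions after it whose letter differs from $c$. These positions occur by the end of the next long block. Let $e(u,c)$ count the useful blocks with letter $c$ that are associated with $u$. Then
\[
\sum_{u,c}e(u,c)\ge m/48 .
\]

Suppose that $e(u,c)>0$, and let $v$ be the position just before the earliest of these blocks. Then $u-v\le2T$. The interval $(v,u]$ contains at least $\frac{15}{16}s\,e(u,c)$ copies of $c$ and at most $s/8$ other letters. Consider the following three independent events.
\begin{itemize}
\item Position $u$ is marked and its set omits $c$. The probability is $t\frac{q-k}{q-1}$.
\item There is no mark strictly between $v$ and $u$. The probability is at least $(1-t)^{2T}$.
\item The next mark after $u$ exists and has letter $c$. There is a rich block inside $(u,u+3T]$, so the probability is at least $(1-t)^{3T}/(2q)$.
\end{itemize}
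All three occur with probability $\Omega(t)$. When they do, $u=u_i$ for some $i<J$, and $v$ is an allowed value of $v_i$. Thus
\[
G_i\ge\tfrac{15}{16}s\,e(u,c)-\tfrac38s\ge\tfrac12s\,e(u,c).
\]
For a given $u$, the third event can hold for only one $c$. Summing over $u$ and $c$ yields $\Ex\sum_iG_i=\Omega(sm/T)$.

\paragraph{Stopping.}
The constants in these estimates do not depend on $c_2$. Choose $c_2$ so small that $\Ex W_J\ge4\beta m$. Since $W_J\le2m$, we have $W_J\ge2\beta m$ with probability at least $\beta$. With probability $1-o(1)$ we also have $J\le2m/T$ and $u_i-u_{i-1}\le\sqrt m$ for all $i$.

When all of this happens, let $j$ be the first index with $W_j\ge2\beta m$, and call the sequence $(u_i,S_i)_{i\le j}$ a \emph{record}. By \eqref{eq:W}, the edit into $y_j$ has the required gain. Moreover $I_j\le sJ=O(\beta m)$, and this is the number of insertions when $k=1$. Since $W_j-W_{j-1}\le L_j\le2\sqrt m$, we also have
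\[
Z_j=W_j+3I_j=O(\beta m).
\]
The marking process begins with a given record with probability
\[
\pi=t^j(1-t)^{u_j-j}\binom{q-1}{k-1}^{-j},
\]
and these probabilities sum to at least $\beta-o(1)$ over all records.

\paragraph{The strategy.}
The experiment above depends on $w$, so we compare it with one that does not. Put $t'=t/\rho\le\frac12$. Choose $j$ uniformly from $[m]$. Choose $S_1,\dots,S_j$ as uniform $k$-sets and $L_1,\dots,L_j\ge1$ as geometric variables with parameter $t'$, all independently. Output the corresponding word $y_j$.

Given $w$, the sequence $(S_i,L_i)_{i\le j}$ determines the record. Indeed, $u_i$ is the position of the $L_i$-th letter of $S_i$ after $v_{i-1}$, and $v_i$ is determined by $u_{i-1},u_i,S_i,S_{i+1}$. So distinct records correspond to disjoint events for the strategy.

Write $L=\sum_{i\le j}L_i$. Since $t'/\binom qk=t/\binom{q-1}{k-1}$, the event for a record has probability
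\[
\frac\pi m\cdot\frac{(1-t')^{L-j}}{(1-t)^{u_j-j}}
\ge\frac\pi m\exp\big(-(t'+t'^2)L+tu_j\big)
=\frac\pi m\exp\big(-t'Z_j-t'^2L\big).
\]
Summing over the records shows that the cost is $O(\beta m/T+m/T^2)=O(\beta^2m/s)$.
\end{proof}

\subsection{Combining the Two Attacks}

\begin{theorem}\label{thm:main}
Let $q\ge2$, and let $V$ be a boundary point other than $V_1$ and $V_q$. For all $(\gamma,\delta)\in F_q$ sufficiently close to $V$,
\[
C_q(\gamma,\delta)=
\begin{cases}
O(\eps^5)&\text{if $V$ is inside edge $1$,}\\
O(\eps^{15/4})&\text{if $V$ is inside another edge,}\\
O(\eps^{10/3})&\text{if $V$ is a vertex.}
\end{cases}
\]
The implied constants depend on $q$ and $V$.
\end{theorem}

\begin{proof}
Take $\mu$ from Lemma~\ref{lem:local}. Let $w$ be the first $m=\mu n$ letters of $x$, and put $\beta=\eps/\mu$. We need an edit with $\adv_z\ge\beta m$ for the one or two edges through $V$. Set
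\[
(k,k',\lambda)=
\begin{cases}
(2,\,1,\,0.501)&\text{inside edge $1$,}\\
(z+1,\,z,\,1)&\text{inside edge $z\ge2$,}\\
(z,\,z,\,\frac32)&\text{at $V_z$.}
\end{cases}
\]
Then $k\ge2$ and $k'<q$. By \eqref{eq:gain}, each advantage that we need equals $\gain_{k,\lambda'}$ for some $\lambda'\in[\frac12,\lambda]$. It also equals $\gain_{k',\lambda''}$ for some $\lambda''\ge\frac12$.

If the $k'$ most frequent letters fill at least $k'm/q+2\beta m$ positions of $w$, keeping them and expanding each to a round wins at cost $0$. Otherwise every letter occurs $m/q+O(\beta m)$ times, because $k'<q$. For any $k$-set $S$, an edit of $w_S$ with $\del$ deletions then gives an edit of $w$ with
\begin{align*}
\gain_{k,\lambda'}&=k\big(M-|y|/k-\lambda'\del\big)+k\lambda'\big(|w_S|-km/q\big)\\
&\ge k\big(M-|y|/k-\lambda\,\del\big)-O(\beta m).
\end{align*}
So either a periodic word wins at cost $0$, or \eqref{eq:resist} holds with $\beta$ replaced by a constant multiple.

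In the latter case, Lemma~\ref{lem:flat} shows that $w$ is $(s,\frac1{64})$-flat for a multiple $s=\Theta(\eps^{-a(\lambda)})$ of $16$. Lemma~\ref{lem:marks}(a), applied with $k'$, now finds a winning edit at cost $O(\eps^{2+a(\lambda)}n)$. Lemmas~\ref{lem:reduce} and~\ref{lem:round} finish the proof.
\end{proof}

Near $V_q$ there are few deletions to spend, but the adversary can concentrate them on one part of the codeword. A small deletion budget then amounts to a higher price $\lambda$.

\begin{lemma}\label{lem:budget}
Let $\delta>0$. Suppose that no substring of $w$ has an edit into a periodic word with $\del\le\delta n$ and $\adv_{q-1}\ge\eps n$. Then every edit of $w$ into a periodic word satisfies
\[
M-|y|/q-\lambda\,\del\le\eps n\qquad\text{for all }\lambda\ge1-\frac1q+\frac\eps\delta .
\]
\end{lemma}

\begin{proof}
Cut the edit into at most $1+2\,\del/(\delta n)$ consecutive parts, each with at most $\delta n$ deletions. Substrings of periodic words are periodic words, so each part has advantage below $\eps n$. By \eqref{eq:gain},
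\[
qM-|y|-(q-1)\del=\adv_{q-1}\le\eps n+\frac{2\eps}\delta\,\del .
\]
Divide by $q\ge2$.
\end{proof}

\begin{theorem}\label{thm:binary}
There is an absolute constant $K$ such that, if $\eps=1-\gamma-2\delta>0$ and $\min(\gamma,\delta)\ge K\eps$, then $C_2(\gamma,\delta)\le K\eps^5/(\gamma^3\delta)$.
\end{theorem}

\begin{proof}
There is only one edge, and $\adv_1=M-\ins-\del$. Let $c_1$ be the constant of Lemma~\ref{lem:flat} for $k=2$, $\lambda=0.501$ and $\eta=\frac1{128}$. Put $\beta=3\eps/\gamma$, and let $s$ be the largest multiple of $16$ that is at most $c_1\beta^{-3}$. For large $K$ we have $s=\Theta(\gamma^3/\eps^3)$ and $\frac12+\eps/\delta\le\lambda$.

Cut $x$ into windows of length $\gamma n/2$, rounded down to a multiple of $s$, and ignore the incomplete last window. An edit inside a window with $\adv_1\ge\eps n$ has $\ins\le M\le\gamma n$. It is therefore winning if $\del\le\delta n$. If no periodic word gives such an edit, Lemmas~\ref{lem:budget} and~\ref{lem:flat} show that every window is $(s,\frac1{128})$-flat.

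The windows cover at least half of $x$. So $x$ has an $(s,\frac1{64})$-flat substring of length $\delta n/2$. Apply Lemma~\ref{lem:marks}(a) to it, with $k=1$ and with $3\eps/\delta$ in place of $\beta$. The resulting edit has $\adv_1\ge\eps n$, $\del\le\delta n$ and $\ins=O(\eps n)$, so it is winning for large $K$. Its cost is $O(\eps^2n/(\delta s))=O(\eps^5n/(\gamma^3\delta))$. None of the implied constants depends on $K$, so Lemma~\ref{lem:reduce} gives the theorem.
\end{proof}

\subsection{Comparison with the Outer Bound of Haeupler and Shahrasbi}

We restate the bound of~\cite{HS}. Write $\delta=1-(k-1+\alpha)/q$ with $2\le k\le q$ and $0<\alpha\le1$. Put $\omega_k=\alpha k/q$ and $\omega_{k-1}=(1-\alpha)(k-1)/q$. Then $U_q(\gamma,\delta)$ is the minimum of
\[
\omega_kr_k(g_k)+\omega_{k-1}r_{k-1}(g_{k-1})
\]
over $g_k,g_{k-1}\ge0$ with $\omega_kg_k+\omega_{k-1}g_{k-1}=\gamma$. Here
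\[
r_j(g)=(1+g)\log_q\frac j{1+g}-g\log_q\frac{j-1}g\qquad(g<j-1),
\]
and we set $r_j(g)=0$ for $g\ge j-1$, which can only lower the minimum.

For $g<j-1$, the number $r_j(g)$ is $1+g$ times the base-$q$ relative entropy between coins of bias $\frac1{1+g}$ and $\frac1j$. Pinsker's inequality gives $r_j(g)=\Omega\big(((j-1-g)^+)^2\big)$. Also $\eps=\sum_j\omega_j(j-1-g_j)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:U}
U_q=\Omega(\eps^2)\ \text{ on }F_q,\qquad
U_q=\Omega\Big(\frac{\eps^2}{1-1/q-\delta}\Big)\ \text{ if }k=2 .
\end{equation}
For the second estimate, note that the term $j=1$ contributes nothing positive to $\eps$, and that $\omega_2=2(1-1/q-\delta)$.

\begin{theorem}\label{thm:lines}
Let $q\ge2$. Consider a line segment that lies in $F_q$ except for an endpoint $V$ on the boundary, and that is not contained in the axis $\delta=0$. There is $\kappa>0$ such that $C_q\le U_q^{1+\kappa}$ at all points of the segment sufficiently close to $V$.
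\end{theorem}

\begin{proof}
If $V\notin\{V_1,V_q\}$, combine Theorem~\ref{thm:main} with \eqref{eq:U}. Otherwise, take $\mu$ from Lemma~\ref{lem:local} and let $w$ be the first $\mu n$ letters of $x$.

Suppose that $V=V_1$. Lemma~\ref{lem:marks}(b), with $k=1$ and $\beta=\eps/\mu$, finds a winning edit at cost $O(\eps^2n)$. So $C_q=O(\eps^2)$. Along the segment, $1-1/q-\delta$ is proportional to $\eps$ near $V$. Hence \eqref{eq:U} gives $U_q=\Omega(\eps)$.

Suppose that $V=V_q$. Near $V$ the segment satisfies $\delta=\zeta\eps$ for a constant $\zeta>0$. Put $\lambda=1+1/\zeta$ and $\eta=\min(\zeta,1)/(8q)$. By Lemmas~\ref{lem:budget} and~\ref{lem:flat}, either a periodic word wins at cost $0$, or $w$ is $(s,\eta)$-flat with $s=\Theta(\eps^{-a(\lambda)})$.

In the latter case, take an $(s,2\eta)$-flat substring of length $m'=2\eps n$. Edit it into a string that is constant on blocks, using at most $2\eta m'\le\delta n$ deletions and as many insertions. This edit has
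\[
\adv_{q-1}\ge(q-1)m'-(2q-1)\,2\eta m'\ge\eps n,
\]
so it is winning. There are $q^{m'/s}$ possible outputs, and hence $C_q=O(\eps^{1+a(\lambda)})$. Since $a(\lambda)>1$, the first estimate in \eqref{eq:U} completes the proof.
\end{proof}

\section{Inner Bound on the Insertion Axis}\label{sec:inner}

The exception in Theorem~\ref{thm:lines} is necessary. For $q=2$ this is the theorem of Con, Doron and Ribeiro~\cite{CDR}. Their argument works for every alphabet, and we include it for completeness.

\begin{theorem}[Following \cite{CDR}]
For $0<\gamma<q-1$, we have $C_q(\gamma,0)=U_q(\gamma,0)=r_q(\gamma)$.
\end{theorem}

\begin{proof}
The outer bound is from~\cite{HSS}. For the inner bound, put $\xi=(q-1)/\gamma>1$. Generate an infinite string $X$ with a uniform first letter. Each later letter copies its predecessor with probability $1/\xi$ and is otherwise drawn uniformly.

Fix $y$, and let $\ell(y)$ be the length of the longest prefix of $X$ that is a subsequence of $y$. Consider the $q$ numbers
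\[
\Ex\big[\xi^{\ell(y)}\,\mathbf 1[X_{\ell(y)+1}=c]\big],\qquad c\in[q].
\]
They all equal $1/q$ when $y$ is empty. Suppose that they all equal $\omega$, and append a letter $c$ to $y$. The weight at $c$ is multiplied by $\xi$ and redistributed: an amount $\omega$ stays at $c$, and $(\xi-1)\omega$ is spread uniformly. So the numbers remain equal and grow by the factor $1+(\xi-1)/q$. For $|y|\le(1+\gamma)n$, Markov's inequality gives
\[
\Pr[\ell(y)\ge n]\le\xi^{-n}\Big(1+\frac{\xi-1}q\Big)^{(1+\gamma)n}=q^{-r_q(\gamma)n}.
\]

Draw $q^{(r_q(\gamma)-\eta)n}$ independent prefixes of length $n$. The probability that some such $y$ contains $L$ of them as subsequences is at most $q^{qn+1}q^{-\eta Ln}$. This tends to zero for $L>q/\eta$. When it does not happen, no word is drawn $L$ times, so removing repetitions preserves the asymptotic rate.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:round}}\label{app}

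The function $f(t)+t$ is nondecreasing, and hence so is $\psi(L)+\frac34L$. It therefore suffices to prove the inequality for $L\ge A$. In other words, we need a number $\psi_0$ with
\begin{equation}\label{eq:plateau}
\psi(L)\le\psi_0\ \text{ for all }L\ge A,\qquad 0<A-B\le\tfrac43\big(\tfrac12-\psi_0\big).
\end{equation}

\paragraph{General $\lambda$.}
Put $h=\lambda/(1+\lambda)$. For $t\le1$ we have $f(t)=1-t$. For $t\ge1-h$, the function $f$ is a triangular wave of period $1$, with minimum $0$, maximum $h$ and mean $h/2$. In each period, the area above the mean is $h/8$, and so is the area below it. Consequently
\[
\psi(L)\le\frac h2+\frac h{4L}\qquad(L\ge2).
\]
Since $h<1$, condition \eqref{eq:plateau} holds for $A$ large and $B$ slightly smaller than $A$.

\paragraph{The three explicit values.}
The last display gives $\psi(L)\le5h/8$ for $L\ge2$. For $\frac85\le L\le2$, the interval $[L/2,L]$ lies in the periodic range and has length at most $1$. So there too $\psi(L)\le h/L\le5h/8$. For smaller $L$, taking $j=1$ in the definition of $f$ gives
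\[
\psi(L)=1-\tfrac34L\quad(L\le1),\qquad
\psi(L)\le\frac{(1-L/2)^2+\lambda(L-1)^2}L\quad\big(1\le L\le\tfrac85\big).
\]
The last expression is convex in $L$ and equals $\frac14$ at $L=1$. Thus it suffices to compare $\psi_0$ with $5h/8$ and with the bounds at $L=A$ and $L=\frac85$:
\[
\begin{array}{c|cc|ccc|c}
\lambda&A&B&\text{at }A&\text{at }8/5&5h/8&\psi_0\\ \hline
0.501&17/16&0.676&<0.209&<0.138&<0.209&0.21\\
1&11/12&2/3&5/16&1/4&5/16&5/16\\
3/2&5/6&2/3&3/8&29/80&3/8&3/8
\end{array}
\]
Each row satisfies \eqref{eq:plateau}. The stated bounds on $a(\lambda)$ follow from
\[
\frac{17/16}{0.676}>1.57>1.2505^2,\qquad
\Big(\frac{11}8\Big)^4>\Big(\frac32\Big)^3,\qquad
\Big(\frac54\Big)^3>\frac74 .
\]
This proves the lemma. \qed

\end{document}
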